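# MINIMAX ESTIMATION OF THE TRANSITORY ERROR DENSITY IN PANELS OF ANY LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz and Markatou estimate the density of the transitory error in a panel regression from within-individual differences. They assume that the density is symmetric and twice differentiable and has a positive characteristic function. This paper finds the best attainable accuracy under uniform versions of these conditions, for $n$ individuals and any number $T\ge2$ of periods. We also assume a bounded error variance, bounded regressors, and a root-$nT$ consistent slope estimator. Up to logarithmic factors, the minimax risk in the uniform norm is $(nT^3)^{-1/6}$ if $T\le n^{1/3}$, is $1/T$ if $n^{1/3}\le T\le n^{2/3}$, and is $(nT)^{-2/5}$ if $T\ge n^{2/3}$. By contrast, the Horowitz–Markatou estimator with a nonnegative smoothing function and any nonrandom bandwidth has worst-case risk of order at least $(nT)^{-1/6}$, or $(nT^2)^{-1/6}$ if all pairs of periods are used. The rate available with observed errors is attainable if and only if $n=O(T^{3/2}\log T)$.

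JEL Classification: C13, C14, C23

## 1. Introduction

Studies of earnings mobility often need the whole distribution of the transitory error in a panel regression. Horowitz and Markatou (1993), hereafter HM, showed how to estimate its density when the density is symmetric and twice differentiable and its characteristic function is positive. Their estimator inverts the square root of the empirical characteristic function of within-individual differences. Holding the number of periods $T$ fixed, they obtain the uniform rate $(\log n)^{-1}$ for normal errors, where $n$ is the number of individuals. They argue that this rate cannot be improved and that every estimator has to work through the distribution of the differences.

This paper determines how far their estimator can be improved. We impose their conditions on the error density with uniform bounds, add a bound on the variance, and let $n$ and $T$ be arbitrary. The regressors are bounded, the slopes are estimable at the rate $(nT)^{-1/2}$, and the individual effects are unrestricted. Up to powers of $\log(nT)$, the minimax risk in the uniform norm is

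$$
\begin{cases}
(nT^3)^{-1/6}, & T\le n^{1/3},\\
T^{-1}, & n^{1/3}\le T\le n^{2/3},\\
(nT)^{-2/5}, & T\ge n^{2/3}.
\end{cases}\tag{1.1}
$$

In the first range the effective sample size is $nT^3$, although the panel contains only about $nT^2$ within-individual pairs. We prove that estimators of HM's form achieve at best $nT^2$. In the second range, adding individuals improves the rate only logarithmically. In the third, the individual effects cost nothing. Our upper and lower bounds agree up to constants once $T$ exceeds $n^{1/3}$ by a logarithmic factor. Otherwise they differ by a factor of order at most $[\log(nT)]^{3/4}$, and we do not close that gap. The theorems cover every order of smoothness $s\ge2$.

The closest earlier results concern grouped data, because a difference of two symmetric errors is distributed as their sum. Meister (2007) and Duval and Kappus (2016) obtain polynomial rates for the integrated squared error in that problem. Their bounds already imply that HM's logarithmic barrier does not apply to the transitory density. It does apply to the density of the individual effect (Carroll and Hall, 1988). Li and Vuong (1998), Delaigle, Hall and Meister (2008), Kurisu and Otsu (2022), and Chen and Zhang (2024) study deconvolution with a bounded number of replicates, under lower bounds on characteristic functions. Jochmans and Weidner (2024) let $T$ grow but estimate the distribution of the individual effects. To our knowledge, neither (1.1) nor an estimator that attains it appears in this literature.

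The main technical problem is to use the partial information about each individual effect that a panel of length $T$ provides. Our estimator uses second moments at pairs of distinct frequencies. Abbe et al. (2019) exploit a related idea in multireference alignment. The low frequencies are treated by deconvolution with an estimated error distribution, as in Neumann (1997). The lower bound uses priors with matching moments, a method due to Lepski, Nemirovski and Spokoiny (1999) and developed by Cai and Low (2011) and Wu and Yang (2016).

Section 2 states the model and gives an example. Section 3 presents the estimator and the upper and lower bounds. Section 4 concludes. All proofs are in the appendix.

## 2. The Model and an Example

### a. The Model

Let $n\ge2$, $T\ge2$, and

$$Y_{jt}=\beta'X_{jt}+U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T.\tag{2.1}$$

The errors $\varepsilon_{jt}$ are independent, with common density $f$ and characteristic function $h$. Regressors that do not vary over time are absorbed in the individual effect $U_j$. We write $\|\cdot\|_p$ for the $L^p$ norm on the real line.

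For $s\ge2$, let $\mathcal F(s,L)$ be the set of continuous symmetric densities such that

$$h(\tau)>0\ \text{ for all }\tau,\qquad \int(1+|\tau|)^s h(\tau)\,d\tau\le L,\qquad E\varepsilon^2\le L.\tag{2.2}$$

The case $s=2$ corresponds to HM's assumption. If $h>0$ and $f$ has two bounded continuous derivatives, then Gaussian smoothing and monotone convergence give $\int(1+\tau^2)h=2\pi[f(0)-f''(0)]$. Conversely, finiteness of this integral gives two bounded continuous derivatives by Fourier inversion. So the union over $L$ of the classes $\mathcal F(2,L)$ consists of exactly the densities with finite variance that HM allow.

### b. An Example

Suppose that $\beta$ is known, and let $Z_{jt}=Y_{jt}-\beta'X_{jt}$. Let $\hat q_1$ be the empirical characteristic function of the differences $Z_{jt}-Z_{j1}$, $t\ge2$. Let $\hat q_2$ be that of all differences $Z_{jt}-Z_{jt'}$, $t\ne t'$. Both are unbiased for $h^2$. For a smoothing function $g$ that vanishes outside $[-1,1]$ and a bandwidth $\lambda>0$, define

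$$\tilde f_{\nu,\lambda}(z)=\frac1{2\pi}\int e^{-iz\tau}\,|\hat q_\nu(\tau)|^{1/2}g(\lambda\tau)\,d\tau,\qquad \nu=1,2.\tag{2.3}$$

HM's estimator is $\tilde f_{1,\lambda}$, with $g$ a twice differentiable real characteristic function.

Take $T=2$. Because $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$, we have $E\big||\hat q_1(\tau)|^{1/2}-h(\tau)\big|\le n^{-1/4}$ at every frequency. The risk of HM's estimator on $\mathcal F(2,L)$ is therefore $O(n^{-1/4}/\lambda+\lambda^2)$. With $\lambda=n^{-1/12}$, this is $O(n^{-1/6})$, even for normal errors. HM's analysis linearizes the square root, which requires a small relative error in $\hat q_1$ and so excludes this bandwidth in the normal case.

Two questions remain: whether the exponent $1/6$ is the best possible, and how much further periods can contribute.

## 3. The Estimator and the Optimal Rate of Convergence

### a. Motivation

Subtract from each individual's residuals their mean over a block of $M$ periods, where $M$ is proportional to $T$. Outside that block, this leaves $\varepsilon_{jt}-V_j$, where $V_j$ is of order $T^{-1/2}$ and has characteristic function $\kappa(\tau)=h(\tau/M)^M$. For two such periods $t\ne t'$,

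$$Ee^{i\tau(\varepsilon_{jt}-V_j)}=h(\tau)\kappa(\tau),\qquad Ee^{i\tau(\varepsilon_{jt}-V_j)-i\omega(\varepsilon_{jt'}-V_j)}=h(\tau)h(\omega)\kappa(\tau-\omega).$$

The first identity is useful for $|\tau|$ up to about $T^{1/2}$. The second is useful at arbitrarily high frequencies, provided that $|\tau-\omega|$ is at most about $T^{1/2}$. Differencing uses only its diagonal, $\tau=\omega$.

Informally, a small product $h(\tau)h(\omega)$ is estimated with error $(nT^2)^{-1/2}$. Averaging over a square of side $T^{1/2}$ reduces the error to $(nT^3)^{-1/2}$. The average of the products is the square of the average of $h$ over a band of frequencies. Taking the root therefore costs $(nT^3)^{-1/4}$ per unit of frequency.

We now define the estimator for $T\ge8$. Let $N=\lfloor n/2\rfloor$ and $M=2\lfloor T/8\rfloor$. Let $b$ be an estimator of $\beta$, and put $Z_{jt}=Y_{jt}-b'X_{jt}$ for $j\le N$. Choose four disjoint blocks $\mathcal T_1,\dots,\mathcal T_4$ of $M$ consecutive periods. Let $\bar Z_j$ be the mean of $Z_{jt}$ over $\mathcal T_1$, and set

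$$V_j^*=\frac1M\sum_{t\in\mathcal T_2}(-1)^tZ_{jt},\qquad \hat h_{jr}(\tau)=\frac1M\sum_{t\in\mathcal T_r}e^{i\tau(Z_{jt}-\bar Z_j)},\quad r=3,4.$$

The individual effects cancel from these statistics. If $b=\beta$, symmetry of $f$ implies that $V_j^*$ has characteristic function $\kappa$. For a cutoff $d\le M/L^{1/2}$, define

$$\kappa_0=\exp(-Ld^2/M),\qquad \hat\kappa(\tau)=\max\Big\{\kappa_0,\ \frac1N\sum_{j\le N}\cos(\tau V_j^*)\Big\}.$$

The low frequencies are estimated by

$$\hat f_0(z)=\frac1{2\pi N}\sum_{j\le N}\int_{-d}^d e^{-iz\tau}\,\frac{\hat h_{j3}(\tau)}{\hat\kappa(\tau)}\,d\tau.$$

For the band $I_k=[kd,(k+1)d]$, $k\ge1$, let

$$\hat A_k(z)=\frac1N\sum_{j\le N}\int_{I_k}\!\int_{I_k}e^{-iz\tau}\,\frac{\hat h_{j3}(\tau)\hat h_{j4}(-\omega)}{\hat\kappa(\tau-\omega)}\,d\omega\,d\tau .$$

This estimates $A_k(z)=H_k(0)H_k(z)$, where $H_k(z)=\int_{I_k}e^{-iz\tau}h(\tau)\,d\tau$. Positivity of $h$ gives $\|H_k\|_\infty=H_k(0)$, so $H_k=A_k/\|A_k\|_\infty^{1/2}$. With $0/0=0$, the estimator that uses $J$ bands is

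$$\hat f(z)=\hat f_0(z)+\frac1\pi\operatorname{Re}\sum_{k=1}^J\frac{\hat A_k(z)}{\|\hat A_k\|_\infty^{1/2}}.\tag{3.1}$$

### b. The Rate of Convergence

The assumptions are as follows.

**A1.** The $\varepsilon_{jt}$ are independent with density $f\in\mathcal F(s,L)$, where $s\ge2$.

**A2.** The regressors are nonrandom, and $|X_{jt}|\le L'$.

**A3.** The estimator $b$ is computed from the within-individual differences of individuals $N+1,\dots,n$, and $E|b-\beta|^2\le L'/(nT)$.

No condition is placed on the $U_j$. The within estimator satisfies A3, for a suitable $L'$, if the smallest eigenvalue of its cross-product matrix is at least a constant times $nT$. If $\beta$ is known, take $b=\beta$.

Let $\ell=\log(nT)$, and define

$$m_1=(nT/\ell)^{1/(2s+1)},\qquad \Lambda=\log(e+m_1^2/T),\qquad m_2=(T\Lambda)^{1/2},$$

$$m_3=(nT^3/\log T)^{1/(4s+4)},\qquad m_4=(nT^3\ell^{7/2})^{1/(4s+4)}.$$

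The estimator is tuned as follows.

(i) If $T\ge8$ and $m_3\le m_2$, take $J=0$ and $d=\min\{m_1,[M\min(\Lambda,M)/(4L)]^{1/2}\}$.

(ii) If $T\ge8$ and $m_3>m_2$, take $d=(M/L)^{1/2}$ and $J=\lceil m_3/d\rceil$.

(iii) If $T<8$, replace (3.1) by $\hat f(z)=(2\pi)^{-1}\int_{-m_3}^{m_3}e^{-iz\tau}|\hat q(\tau)|^{1/2}d\tau$, where $\hat q(\tau)=N^{-1}\sum_{j\le N}\cos[\tau(Z_{j2}-Z_{j1})]$.

**Theorem 1:** *Let A1–A3 hold. There is a constant $C$, depending only on $s$, $L$ and $L'$, such that for all $n\ge2$ and $T\ge2$,*

$$E\|\hat f-f\|_\infty\le C\big[m_1^{-s}+\min(m_2^{-s},m_3^{-s})\big].$$

### c. A Lower Bound

Let $L_s=\int(1+|\tau|)^se^{-\tau^2/2}d\tau$. If $L>L_s$, the standard normal density satisfies (2.2) with room to spare.

**Theorem 2:** *Let $s\ge2$ and $L>L_s$. Suppose that $\beta$ is known and that the $U_j$ are known to be independent $N(0,1)$ variables, independent of the errors. There is a $c>0$, depending only on $s$ and $L$, such that whenever $nT$ is sufficiently large, every estimator $\tilde f$ satisfies*

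$$\sup_{f\in\mathcal F(s,L)}E\|\tilde f-f\|_\infty\ge c\big[m_1^{-s}+\min(m_2^{-s},m_4^{-s})\big].$$

The estimator in Theorem 2 may use the whole panel, including the levels of $Y$. The two theorems agree up to constants if $m_4\le m_2$, and in particular if $T^{2s-1}\ge n\ell^{7/2}$. In every case the ratio of the bounds is $O[(\ell^{7/2}\log T)^{s/(4s+4)}]$. Setting $s=2$ gives (1.1). For example, if $s=2$ and $T\asymp n^\alpha$ with $1/3<\alpha<2/3$, the minimax risk is of exact order $(T\log n)^{-1}$.

The term $m_1^{-s}$ is the minimax rate when the errors are observed; see Lemma 1 and Step 1 of the proof of Theorem 2. In both theorems, the other term is $O(m_1^{-s})$ exactly when $m_1^2=O(T)$. Hence the rate for observed errors is attainable if and only if

$$n=O(T^{s-1/2}\log T).$$

### d. Estimators Based on Differences

For fixed $T$ and $s=2$, Theorem 2 shows that the rate $n^{-1/6}$ of Section 2b is optimal up to a logarithmic factor. The next result shows what is lost by differencing when $T$ grows.

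**Theorem 3:** *Let $s\ge2$ and $L>L_s$, and let $\beta$ be known. Let $g$ be even, bounded, nonnegative and zero outside $[-1,1]$, with $\int g>0$. There is a $c>0$ such that for $\nu=1,2$, all sufficiently large $nT$, and every nonrandom $\lambda>0$,*

$$\sup_{f\in\mathcal F(s,L)}E\|\tilde f_{\nu,\lambda}-f\|_\infty\ge c\,(nT^\nu)^{-s/(4s+4)}.$$

The theorem covers the sharp cutoff and the smoothing function that HM use in their application. When $s=2$ and $T\le n^{1/3}$, the worst-case risk of $\hat f$ is smaller than that of HM's estimator by a factor of order at least $(T^2/\log T)^{1/6}$. Relative to the version that uses all pairs, the factor is of order at least $(T/\log T)^{1/6}$.

## 4. Conclusions

Under HM's conditions on the transitory density and a bound on its variance, the minimax rate in the uniform norm is polynomial at every panel length. In short panels it is governed, up to logarithms, by $nT^3$. Inverting the square root of the characteristic function of differences does not achieve this dependence on $T$. Centering the residuals and using products at neighboring frequencies does.

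The exact logarithmic factor in short panels remains open. The tuning of (3.1) requires knowledge of $s$ and $L$, and we have not studied its performance in samples of practical size.

## APPENDIX: PROOFS OF THEOREMS

The letters $C$ and $c$ denote positive constants that depend only on $s$, $L$, $L'$ and, in Section A.3, on $g$. Note that $f\le L$ and $\int_{|\tau|>m}h\le Lm^{-s}$ for $f\in\mathcal F(s,L)$.

### A.1 The Upper Bound

We use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). There is an absolute constant $C$ such that, for independent centered variables $\zeta_r$ and $p\ge2$,

$$E\Big|\sum\zeta_r\Big|^p\le\Big(Cp\sum E|\zeta_r|^2\Big)^{p/2}+(Cp)^p\sum E|\zeta_r|^p.$$

**Lemma 1:** *Let $\varepsilon_1,\dots,\varepsilon_Q$ be independent with density $f\le L$. Let $c_1,\dots,c_Q$ be nonrandom functions that vanish outside a common interval of length $D$ and are bounded in modulus by $\bar c$. Put*

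$$F(z)=\frac1Q\sum_r\int e^{-iz\tau}c_r(\tau)[e^{i\tau\varepsilon_r}-h(\tau)]\,d\tau.$$

*Then for every even $p\ge2$,*

$$E\|F\|_\infty\le CD^{1/p}Q^{-1}\Big(p\sum_r\|c_r\|_2^2\Big)^{1/2}+Cp\,Q^{1/p-1}\bar cD.$$

*Proof:* The Fourier transform of $F^{p/2}$ vanishes outside an interval of length $pD/2$. The Cauchy–Schwarz inequality and Plancherel's identity give $\|F\|_\infty^p\le pD\|F\|_p^p$.

Let $K_r(x)=\int c_r(\tau)e^{i\tau x}d\tau$. Then $QF(z)$ is the centered sum of the variables $K_r(\varepsilon_r-z)$. The function $v(z)=\sum_rE|K_r(\varepsilon_r-z)|^2$ has integral $S=2\pi\sum_r\|c_r\|_2^2$ and is bounded by $LS$. Hence $\int v^{p/2}\le L^{p/2-1}S^{p/2}$. Also,

$$\int E|K_r(\varepsilon_r-z)|^p\,dz\le\|K_r\|_\infty^{p-2}\|K_r\|_2^2\le2\pi\bar c^{\,p}D^{p-1}.$$

Apply Rosenthal's inequality at each $z$, integrate over $z$, and take $p$th roots. Q.E.D.

Write $Z_{jt}=U_j+\varepsilon_{jt}+\rho_{jt}$. Then $|\rho_{jt}|\le\bar\rho:=L'|b-\beta|$ and $E\bar\rho\le C(nT)^{-1/2}$. By A3, $b$ is independent of the errors of individuals $j\le N$.

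For $T\ge8$, let $V_j=\bar Z_j-U_j$ and $\tilde\kappa(\tau)=N^{-1}\sum_je^{-i\tau V_j}$. Let $\mathcal G_0$ be the $\sigma$-field generated by $b$ and the errors of these individuals in blocks 1 and 2. Let $\mathcal G$ also include their errors in block 4.

**Lemma 2:** *Let $d\le M/L^{1/2}$. Then*

$$E|\tilde\kappa(\tau)-\hat\kappa(\tau)|\le C|\tau|(nT)^{-1/2}\qquad\text{for }|\tau|\le d.\tag{A.1}$$

*If also $d\le Cm_1$, then $E\|\hat f_0-f_0\|_\infty\le C\kappa_0^{-1}m_1^{-s}$, where $f_0(z)=(2\pi)^{-1}\int_{-d}^de^{-iz\tau}h(\tau)\,d\tau$.*

*Proof:* For $|\tau|\le d$,

$$\kappa(\tau)\ge[1-L\tau^2/(2M^2)]^M\ge\kappa_0.$$

So truncation at $\kappa_0$ does not increase the error of $\hat\kappa$. Setting all $\rho_{jt}$ to zero changes the averages that define $\tilde\kappa$ and $\hat\kappa$ by at most $|\tau|\bar\rho$. After this change, both averages have mean $\kappa(\tau)$ and variance at most $L\tau^2/(NM)$, because $|e^{ix}-1|\le|x|$. This proves (A.1).

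On $[-d,d]$, the Fourier transform of $E(\hat f_0\mid\mathcal G)$ differs from $h$ by at most $\kappa_0^{-1}h(\tau)(|\tau|\bar\rho+|\tilde\kappa-\hat\kappa|)$. By (A.1) and (2.2), the expected integral of this bound is at most $C\kappa_0^{-1}(nT)^{-1/2}$.

Next apply Lemma 1, conditionally on $\mathcal G$, to $\hat f_0-E(\hat f_0\mid\mathcal G)$. Take $Q=NM$ and $c_{jt}(\tau)=e^{i\tau(\rho_{jt}-V_j)}/[2\pi\hat\kappa(\tau)]$ on $[-d,d]$, and let $p$ be the smallest even integer not below $\ell$. The resulting bound is

$$C\kappa_0^{-1}\big\{[d\ell/(nT)]^{1/2}+d\ell/(nT)\big\}.$$

The lemma follows because $m_1\ell/(nT)=m_1^{-2s}\le1$ and $(nT)^{-1/2}\le m_1^{-s}$. Q.E.D.

**Lemma 3:** *In case (ii), let $\sigma=[\log T/(nT)]^{1/4}$ and $G_k=\int_{I_k}h$. Then*

$$E\Big\|\frac{\hat A_k}{\|\hat A_k\|_\infty^{1/2}}-H_k\Big\|_\infty\le C\sigma+C\,kd\,G_k(nT)^{-1/2}.$$

*Proof:* Here $\kappa_0=1/e$ and $d\asymp T^{1/2}$. The inequality $m_3>T^{1/2}$ implies $n\ge T^{2s-1}\ge T^3$. Write $G=G_k$. For $\tau\in I_k$, define

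$$w_j(\tau)=e^{-i\tau V_j}\int_{I_k}\frac{\hat h_{j4}(-\omega)}{\hat\kappa(\tau-\omega)}\,d\omega.$$

Then $w_j$ is $\mathcal G$-measurable, $|w_j|\le Cd$, and

$$\hat A_k(z)=\frac1{NM}\sum_j\sum_{t\in\mathcal T_3}\int_{I_k}e^{-iz\tau}w_j(\tau)e^{i\tau\rho_{jt}}e^{i\tau\varepsilon_{jt}}\,d\tau.$$

Given $\mathcal G_0$, the $w_j(\tau)$ are independent across $j$. Each is an average of $M$ independent terms, and each term has second moment at most $Cd$ by Plancherel's identity and $f\le L$. So the conditional variance of $w_j(\tau)$ is at most $Cd/M$. Its conditional mean is

$$\int_{I_k}\frac{h(\omega)e^{-i(\tau-\omega)V_j}}{\hat\kappa(\tau-\omega)}\Big(\frac1M\sum_{t\in\mathcal T_4}e^{-i\omega\rho_{jt}}\Big)d\omega,\tag{A.2}$$

which has modulus at most $CG$. Hence $E\|w_j\|_2^2\le Cd(G^2+d/M)$.

Apply Lemma 1 conditionally on $\mathcal G$, with $p$ the smallest even integer not below $\max(4,\log T)$. Together with Jensen's inequality and $n\ge T^3$, this gives

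$$E\|\hat A_k-E(\hat A_k\mid\mathcal G)\|_\infty\le C\Big[\frac{pd(G^2+d/M)}{nT}\Big]^{1/2}+Cpn^{-3/4}\le C(\sigma^2+G\sigma).$$

Next, with $\theta_j(\tau)=M^{-1}\sum_{t\in\mathcal T_3}e^{i\tau\rho_{jt}}$,

$$\|E(\hat A_k\mid\mathcal G)-A_k\|_\infty\le\int_{I_k}h(\tau)\Big|\frac1N\sum_j\theta_j(\tau)w_j(\tau)-G\Big|\,d\tau.$$

We bound the expected modulus inside the integral in three steps. Replacing each $w_j$ by (A.2) costs at most $C[d/(NM)]^{1/2}\le C\sigma$. Replacing the factors $e^{i\tau\rho_{jt}}$ and $e^{-i\omega\rho_{jt}}$ by 1 then costs at most $CGkd\,E\bar\rho$. What remains is

$$\int_{I_k}h(\omega)\Big[\frac{\tilde\kappa(\tau-\omega)}{\hat\kappa(\tau-\omega)}-1\Big]d\omega,$$

whose expected modulus is at most $CGd(nT)^{-1/2}$ by (A.1). Therefore $\Gamma=\|\hat A_k-A_k\|_\infty$ satisfies

$$E\Gamma\le C[\sigma^2+G\sigma+G^2kd(nT)^{-1/2}].\tag{A.3}$$

In any normed space, if $\|A\|\ge\|A'\|$ and $A\ne0$, adding and subtracting $A'/\|A\|^{1/2}$ shows that

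$$\Big\|\frac A{\|A\|^{1/2}}-\frac{A'}{\|A'\|^{1/2}}\Big\|\le\frac{2\|A-A'\|}{\|A\|^{1/2}}.$$

The larger of $\|A_k\|_\infty$ and $\|\hat A_k\|_\infty$ is at least $\max(G^2,\Gamma/2)$. The error in the lemma is thus at most $\min(2\Gamma/G,3\Gamma^{1/2})$. Combine (A.3) with the first bound if $G\ge\sigma$, and with the second if $G<\sigma$. Q.E.D.

**Proof of Theorem 1:** In case (i), $e^\Lambda\le2nT$ and $nT\le m_3^{4s+4}\le(T\Lambda)^{2s+2}$. Hence $\Lambda\le C\log T\le CM$, and so $d\ge c\min(m_1,m_2)$. Also $\kappa_0^{-1}\le e^{\Lambda/4}$. By Lemma 2, the risk is at most $Cd^{-s}+Ce^{\Lambda/4}m_1^{-s}$. Put $x=m_1^2/T$. If $x\le1$, then $e^{\Lambda/4}\le2$. If $x>1$, then

$$e^{\Lambda/4}=(e+x)^{1/4}\le C(x/\Lambda)^{s/2}=C(m_1/m_2)^s.$$

In either event the risk is at most $C(m_1^{-s}+m_2^{-s})$.

In case (ii), $nT\ge T^{2s}$, so $m_1\ge c(nT)^{1/(4s)}\ge cd$. Lemmas 2 and 3 bound the risk by

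$$Cm_1^{-s}+CJ\sigma+C(nT)^{-1/2}\int|\tau|h(\tau)\,d\tau+Cm_3^{-s}.$$

Since $J\sigma\le Cm_3T^{-1/2}\sigma=Cm_3^{-s}$, this is at most $C(m_1^{-s}+m_3^{-s})$.

In case (iii), condition on $b$. Then $\hat q(\tau)$ has variance at most $1/N$ and mean $h(\tau)^2\theta(\tau)$, where $|\theta(\tau)-1|\le2|\tau|\bar\rho$. Hence

$$E\big||\hat q(\tau)|^{1/2}-h(\tau)\big|\le N^{-1/4}+2|\tau|h(\tau)E\bar\rho.$$

The risk is at most $C(m_3n^{-1/4}+n^{-1/2}+m_3^{-s})\le Cm_3^{-s}$. This suffices because $m_2\le Cm_3$ when $T<8$. Q.E.D.

### A.2 The Lower Bound

Take $\beta=0$. All limits are taken as $nT\to\infty$. A quantity is called *negligible* if it is uniformly $O[(nT)^{-k}]$ for every $k$. The frequency $m$ used below always satisfies $(nT)^c\le m\le nT$, so any polynomial in $n$, $T$ and $m$ times $e^{-m^2/10}$ is negligible.

Let $\varphi$ be the standard normal density. Let $\mathcal U$ be the set of even measurable functions $u$ with values in $[0,1]$ that vanish outside $\{m\le|\omega|\le2m\}$. For $u\in\mathcal U$, define

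$$\gamma_u(x)=\int u(\omega)(e^{i\omega x}-e^{-\omega^2/2})\,d\omega,\qquad f_u=\varphi\,(1+\gamma_u).$$

The function $\gamma_u$ is real and even, and

$$\int\gamma_u\varphi=0,\qquad|\gamma_u|\le2\|u\|_1,\qquad\int\gamma_u^2\varphi\le3\|u\|_2^2.\tag{A.4}$$

The last bound follows from Plancherel's identity. If $\|u\|_1\le1/2$, then $f_u$ is a density with variance at most $2<L$. Its characteristic function is

$$h_u(\tau)=\Big(1-\int u(\omega)e^{-\omega^2/2}d\omega\Big)e^{-\tau^2/2}+\int u(\omega)e^{-(\tau-\omega)^2/2}d\omega>0.$$

Because $1+|\tau|\le(1+|\tau-\omega|)(1+|\omega|)$, we have $\int(1+|\tau|)^sh_u\le L_s[1+(3m)^s\|u\|_1]$. So there is a $c_0>0$ such that

$$\|u\|_1\le c_0m^{-s}\quad\text{implies}\quad f_u\in\mathcal F(s,L).\tag{A.5}$$

Let $P_0$ and $E_0$ refer to one individual with standard normal errors and observations $Y=(Y_1,\dots,Y_T)$. Let $\|\cdot\|_P$ be the norm of $L^2(P_0)$. Under $f_u$, the likelihood ratio of $Y$ relative to $P_0$ is

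$$R_u=E_0\Big[\prod_t\{1+\gamma_u(\varepsilon_t)\}\,\Big|\,Y\Big]=1+B_1(u)+B_2(u,u)+B_3(u).$$

Here

$$B_1(u)=\sum_tE_0[\gamma_u(\varepsilon_t)\mid Y],\qquad B_2(u,v)=\frac12\sum_{t\ne t'}E_0[\gamma_u(\varepsilon_t)\gamma_v(\varepsilon_{t'})\mid Y],$$

and $B_3(u)$ collects the products of three or more factors. Each of these terms has mean zero under $P_0$.

**Lemma 4:** *For $u,v\in\mathcal U$, and up to negligible additive terms,*

$$\|B_1(u)\|_P^2\le CT\|u\|_2^2\,e^{-m^2/(T+1)},$$

$$\|B_2(u,v)\|_P^2\le CT^2\iint u(\omega)^2v(\omega')^2e^{-(\omega+\omega')^2/(T+1)}\,d\omega\,d\omega'.$$

*If $T\|u\|_2^2\le1$, then $\|B_3(u)\|_P^2\le C(T\|u\|_2^2)^3$.*

*Proof:* Under $P_0$ we have $\varepsilon_t=r_t+\zeta$, where $r_t=E_0(\varepsilon_t\mid Y)$ and $\zeta\sim N(0,1/(T+1))$ is independent of $Y$. The vector $r$ is normal with covariance matrix $I-\mathbf1\mathbf1'/(T+1)$. The covariance matrix of any $k\le\min(4,T)$ of its coordinates has smallest eigenvalue $1-k/(T+1)\ge1/5$.

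Dropping the centering constants in $\gamma_u$ and $\gamma_v$ changes $B_2$ by a negligible amount. After this change, $B_2=\frac12\sum_{t\ne t'}\Psi(r_t,r_{t'})$, where

$$\Psi(x,x')=\iint u(\omega)v(\omega')e^{-(\omega+\omega')^2/[2(T+1)]}e^{i\omega x+i\omega'x'}\,d\omega\,d\omega'.$$

Expand the square of the sum. In at most $2T^2$ terms the two pairs of indices coincide as sets. The density of $(r_t,r_{t'})$ is bounded, so each of these terms has expectation at most $C\iint|\Psi|^2$. Plancherel's identity gives the stated bound for their total.

In every other term, some index occurs in only one of the pairs. The expectation is then an integral of the characteristic function of at most four coordinates of $r$, evaluated at vectors of length at least $m$. Its modulus is at most $(2m)^4e^{-m^2/10}$, so the total of these terms is negligible. The same argument with single indices gives the bound for $B_1$.

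Products of the $\gamma_u(\varepsilon_t)$ over distinct sets of indices are orthogonal, and conditional expectation does not increase the $L^2$ norm. By (A.4), $\|B_3(u)\|_P^2\le\sum_{k\ge3}\binom Tk(3\|u\|_2^2)^k$. This gives the last claim. Q.E.D.

The next lemma is a version of the moment-matching constructions cited in Section 1. We prove it directly because we need the bound on second moments.

**Lemma 5:** *There are absolute constants $c_1,C_1>0$ with the following property. For every integer $K\ge1$, there are random variables $\xi$ and $\xi'$ with values in $[0,K]$ such that*

$$E\xi^{2r}=E\xi'^{\,2r}\ \ (r=1,\dots,K),\qquad E\xi^2\le C_1,\qquad|E\xi-E\xi'|\ge c_1.$$

*Proof:* The function $W(x)=[\sin(Kx)/(K\sin x)]^4$ is the square of a normalized Fejér kernel. Thus $W(x)=\sum_{|j|\le2K-2}W_je^{2ijx}$ with $W_j\ge0$ and $\sum W_j=1$. For integers $-3K<l\le3K$, let $x_l=\pi l/(6K)$, and define

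$$\mathcal L(q)=\sum_l(-1)^lW(x_l)q(x_l).$$

The sum $\sum_l(-1)^le^{2ijx_l}$ equals $6K$ if $j\equiv3K\pmod{6K}$ and is zero otherwise. Hence $\mathcal L(e^{2ijx})$ is nonnegative for all $j$ and is zero for $|j|\le K$. Its sum over $K<j\le5K$ is at least $6K$.

It follows that $\mathcal L(\sin^{2r}x)=0$ for $0\le r\le K$. The Fourier series $|\sin x|=-(2/\pi)\sum_{j\in\mathbb Z}e^{2ijx}/(4j^2-1)$ gives

$$|\mathcal L(|\sin x|)|\ge\frac2\pi\cdot\frac{6K}{100K^2}.$$

We have $|l|/3\le K|\sin x_l|\le|l|$, and so $W(x_l)\le81/l^4$ for $l\ne0$. The weights $W(x_l)$ have the same total $S$ over even $l$ as over odd $l$, and $1\le S\le C$. Draw an even $l$ with probability $W(x_l)/S$, and let $\xi=K|\sin x_l|$. Define $\xi'$ in the same way with odd $l$. The three properties follow from the preceding bounds. Q.E.D.

**Proof of Theorem 2:** In each step, $a=\delta m^{-s-1}$ for a sufficiently small constant $\delta>0$.

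*Step 1: the risk is at least $cm_1^{-s}$.* Choose at least $m/8$ points $z_k\in[1,2]$ that are spaced $8/m$ apart. Let $u_k(\omega)=a[1+\cos(\omega z_k)]$ on $m\le|\omega|\le2m$. By (A.5), $f_{u_k}\in\mathcal F(s,L)$.

The integral of $\cos(\omega x)$ over $m\le|\omega|\le2m$ has modulus at most $4/|x|$. So for $k\ne k'$,

$$\int(u_k-u_{k'})(\omega)\cos(\omega z_k)\,d\omega\ge a(3m/4-2).$$

Hence $\|f_{u_k}-f_{u_{k'}}\|_\infty\ge c\delta m^{-s}$.

Let $\mathcal K$ be the largest Kullback–Leibler divergence of the distribution of the sample under one of the $f_{u_k}$ from its distribution under $\varphi$. By Fano's inequality, any rule for selecting $k$ has maximal error probability at least $1-(\mathcal K+\log2)/\log(m/8)$. Since $\log m\ge c\ell$, the minimax risk is at least $cm^{-s}$ whenever

$$\mathcal K\le C\delta^2\ell+o(1).\tag{A.6}$$

Even if the errors are observed, (A.4) gives $\mathcal K\le CnTa^2m$. For $m=m_1$ this equals $C\delta^2\ell$, as required.

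*Step 2: if $m_4\le m_2$, the risk is at least $cm_2^{-s}$.* Use the same family with $m=(2s+1)^{1/2}m_2$. Since $m\ge T^{1/2}$, we have $T\|u_k\|_2^2\le1$. Bound the Kullback–Leibler divergence by the chi-square divergence and apply Lemma 4 to obtain

$$\mathcal K\le Cn\big[Ta^2m\,e^{-m^2/(T+1)}+T^{5/2}a^4m+T^3a^6m^3\big]+o(1).$$

Now $e^{-m^2/(T+1)}\le e^{-(2s+1)\Lambda/2}\le(m/m_1)^{2s+1}$, so the first term is at most $C\delta^2\ell$. Because $m\ge m_4$,

$$nT^3a^4\le\delta^4\ell^{-7/2}.\tag{A.7}$$

Also $m/T^{1/2}\le C\ell^{1/2}$ and $a^2m^3\le1$. So the other two terms tend to zero, and (A.6) holds.

*Step 3: if $m_4>m_2$, the risk is at least $cm_4^{-s}$.* Here $m_4>T^{1/2}$, which implies $T\le(nT\ell^{7/2})^{1/(2s)}$. Therefore $m_1^2/T\ge(nT)^c$ and $\Lambda\ge c\ell$. Let $J_0$ be a large fixed integer, and set

$$\Delta=[10(T+1)\ell]^{1/2},\qquad m=\max(m_4,2J_0\Delta),\qquad J=\lfloor m/(2\Delta)\rfloor,\qquad K=\lceil\ell\rceil.$$

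Since $\Delta\le Cm_2$, we have $m_4\le m\le Cm_4$. In particular, (A.7) holds.

For $0\le k<J$, let $v_k$ be the indicator of $\{m+2k\Delta\le|\omega|\le m+(2k+1)\Delta\}$. For $\boldsymbol\xi\in[0,K]^J$, let $u=a\sum_k\xi_kv_k$. Uniformly in $\boldsymbol\xi$, the quantities $\|u\|_\infty$, $\|u\|_1$ and $T\|u\|_2^2$ tend to zero. So $f_u$ is a density and Lemma 4 applies. Define

$$\psi_k=B_2(v_k,v_k),\qquad S_{\boldsymbol\xi}=1+a^2\sum_k\xi_k^2\psi_k.$$

By (A.4), $|\psi_k|\le8T^2\Delta^2$. Since $KT\le\Delta^2$, $J\Delta\le m$ and $s\ge2$,

$$|S_{\boldsymbol\xi}-1|\le8a^2K^2JT^2\Delta^2\le8a^2m^6\le8\delta^2\le1/2.$$

Thus $S_{\boldsymbol\xi}$ is a probability density relative to $P_0$, bounded below by $1/2$.

We first show that $S_{\boldsymbol\xi}$ may replace $R_u$. Their difference is

$$R_u-S_{\boldsymbol\xi}=B_1(u)+a^2\sum_{k\ne k'}\xi_k\xi_{k'}B_2(v_k,v_{k'})+B_3(u).$$

Frequencies from different bands satisfy $|\omega+\omega'|\ge\Delta$. Also $m\ge\Delta$ and $e^{-\Delta^2/(T+1)}=(nT)^{-10}$. By Lemma 4 and the triangle inequality, the first two terms have norm $O[(nT)^{-2}]$. By Lemma 4 and (A.7),

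$$n\|B_3(u)\|_P^2\le CnT^3(ma^2K^2)^3\le CK^6m^{1-2s}\to0.$$

Hence $nE_0[(R_u-S_{\boldsymbol\xi})^2/S_{\boldsymbol\xi}]\to0$. By Pinsker's inequality, the total variation distance between samples of size $n$ from $R_u$ and from $S_{\boldsymbol\xi}$ tends to zero, uniformly in $\boldsymbol\xi$.

Consider two priors. Under the first, the $\xi_k$ are independent copies of the variable $\xi$ of Lemma 5. Under the second, they are independent copies of $\xi'$. We compare the resulting mixtures of samples from $S_{\boldsymbol\xi}$ by changing the prior of one coordinate at a time.

Fix all coordinates except the $k$th, and let $S^0$ be the density with $\xi_k=0$. Then $S_{\boldsymbol\xi}=S^0(1+a^2\xi_k^2\chi)$, where $\chi=\psi_k/S^0$. Under $S^0$, $\chi$ has mean zero. By Lemma 4, its variance $\vartheta$ satisfies

$$\vartheta\le2\|\psi_k\|_P^2\le CT^{5/2}\Delta\le CT^3\ell^{1/2}.$$

By (A.7), $n\vartheta(aK)^4\le C\delta^4K\le e^{-5}K$ for small $\delta$.

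The likelihood ratio of the sample relative to $S^0$ is $\sum_r(a\xi_k)^{2r}\Sigma_r$, where $\Sigma_r$ is the $r$th elementary symmetric polynomial in the $n$ values of $\chi$. The $\Sigma_r$ are orthogonal and have second moments $\binom nr\vartheta^r$. The terms with $r\le K$ have the same average under both priors. So the squared $L^2$ distance between the two averaged likelihood ratios is at most

$$\sum_{r>K}\binom nr\vartheta^r(aK)^{4r}\le\sum_{r>K}\Big[\frac{e\,n\vartheta(aK)^4}{r}\Big]^r\le e^{-4K}.$$

Changing one coordinate therefore moves the mixture by at most $e^{-2K}$ in total variation. Changing all of them moves it by at most $Je^{-2K}\le1/(nT)$. It follows that the total variation distance between the two mixtures of the actual panel distributions tends to zero.

By Chebyshev's inequality, $J_0$ can be chosen so that, under either prior, $J^{-1}\sum_k\xi_k$ is within $c_1/4$ of its mean with probability at least $0.9$. On these events,

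$$\|u\|_1=2a\Delta\sum_k\xi_k\le C\delta m^{-s},$$

so $f_u\in\mathcal F(s,L)$ by (A.5). Up to a negligible term, $f_u(0)=\varphi(0)(1+\|u\|_1)$. Since $J\Delta\ge m/4$, the values of $f_u(0)$ on the two events lie in intervals separated by at least $c\delta m^{-s}$.

Suppose that an estimator had risk below one twentieth of this separation throughout $\mathcal F(s,L)$. Compare its value at zero with the midpoint between the intervals. By Markov's inequality, this test between the mixtures has both error probabilities at most $0.2$. That is impossible when their total variation distance tends to zero. This completes Step 3, and the three steps together prove the theorem. Q.E.D.

### A.3 Proof of Theorem 3

Let $w$ be smooth with compact support, and let $F(z)=(2\pi)^{-1}\int e^{-iz\tau}\Phi(\tau)\,d\tau$ with $\Phi$ integrable. The $L^1$ norm of the Fourier transform of $w(\cdot/\mu)$ does not depend on $\mu>0$. Hence

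$$\Big|\int w(\tau/\mu)\Phi(\tau)\,d\tau\Big|\le C_w\|F\|_\infty.\tag{A.8}$$

Put $m=(nT^\nu)^{1/(4s+4)}$.

Suppose first that $1/\lambda\le m$. Let $u=c_0m^{-s-1}/2$ on $m\le|\omega|\le2m$, so that $f_u\in\mathcal F(s,L)$ by (A.5). On $(m,2m)$, the Fourier transform of the estimator vanishes, while $h_u\ge cm^{-s-1}$. Apply (A.8) with $\mu=m$ and a fixed nonzero $w\ge0$ supported in $(1,2)$. This gives $\|\tilde f_{\nu,\lambda}-f_u\|_\infty\ge cm^{-s}$.

Now suppose that $\mu=1/\lambda>m$. Take $f=\varphi$, and fix $w\ge0$ with compact support in $(0,1)$ and $\int wg>0$. For $\tau\ge c\mu$, the density of $\tau\varepsilon_{jt}$ modulo $2\pi$ differs from the uniform density by $O(e^{-\tau^2/2})$. Since $|\hat q_\nu|\le1$, we may compute $E|\hat q_\nu(\tau)|^{1/2}$, up to a negligible term, as if these phases were independent uniform variables $\theta_{jt}$.

With uniform phases, $\hat q_1$ is an average of $n(T-1)$ independent variables that are uniform on the unit circle. The statistic $\hat q_2$ is the average over $j$ of

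$$\frac{|\sum_te^{i\theta_{jt}}|^2-T}{T(T-1)}.$$

These variables are independent, with mean zero and variance $1/[T(T-1)]$. Their fourth moments are at most $CT^{-4}$, because $E|\sum_te^{i\theta_{jt}}|^8\le24T^4$. For both values of $\nu$, therefore,

$$E|\hat q_\nu|^2\ge(nT^\nu)^{-1},\qquad E|\hat q_\nu|^4\le C(nT^\nu)^{-2}.$$

Hölder's inequality gives $E|\hat q_\nu|^{1/2}\ge c(nT^\nu)^{-1/4}$. The true characteristic function is negligible on the support of $w(\cdot/\mu)$. Taking expectations in (A.8) yields

$$E\|\tilde f_{\nu,\lambda}-\varphi\|_\infty\ge c\mu(nT^\nu)^{-1/4}\ge cm^{-s}.$$

Q.E.D.
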